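\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bbR}{\mathbb R}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\bb}{\mathbf b}
\newcommand{\bff}{\mathbf f}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bB}{\mathbf B}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}
\newcommand{\bU}{\mathbf U}
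\newcommand{\bV}{\mathbf V}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\balpha}{\bm\alpha}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\uT}{\underline T}
\newcommand{\tb}{\tilde\beta}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of consistency for graphical model selection\\ with diffusion models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional independence graph of a smooth density can be estimated by thresholding conditional covariances of samples from a trained diffusion model. Kwon, Kang, Chae and Wang (2026) introduced this estimator and bounded its probability of selecting a wrong graph. We give a short proof of their theorem under the same assumptions. A kernel bias calculation replaces the Gaussian approximation of the posterior. Comparing the true and learned reverse processes through the noise that they remove eliminates all truncation and tail estimates. The resulting bound is also sharper: its constants are explicit, and the factor $t^{-2}$ in the diffusion time becomes $t^{-1}$.

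\medskip
\noindent\textbf{Keywords:} Conditional independence, Diffusion models, Hellinger distance, Selection consistency, Tweedie's formula
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\bX_0$ be a random vector with a smooth positive density $p_0$ on $[-1,1]^D$, and suppose that we observe $n$ independent draws $\bX^1,\ldots,\bX^n$ from $p_0$. Join two coordinates by an edge when they are dependent given all the others, and call the resulting graph $G_0$. Its non-edges are the pairs at which the Hessian of $\log p_0$ vanishes identically. Without a parametric model, recovering $G_0$ therefore appears to require estimating second derivatives.

\citet{KKCW} showed that a diffusion model can do this without differentiating any estimate. They run the learned reverse process from a small time $t$ down to a stopping time $\uT$, compute the covariance of its endpoint, and threshold the averaged absolute values of the off-diagonal entries. Their main result (Theorem~4.3 there) states that, if the score is estimated with $L^2$ error $\epsilon_n$, then the estimated graph $\widehat G_{t,\tau}$ satisfies
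\begin{equation}\label{eq:old}
\bbP\big(\widehat G_{t,\tau}\neq G_0\big)
\le C_3\left[\frac{\uT}{(t^{2-\tb/2}\eta_1)\wedge(t^2\eta_2)}
+\frac{\epsilon_n\{\log(1/\epsilon_n)\}^{3/2}}{t^2(\eta_1\wedge\eta_2)}\right].
\end{equation}
Here $\tb\in(0,1]$ is a smoothness exponent, and $\eta_1,\eta_2$ are the margins on the two sides of the threshold $\tau$; see Section~\ref{sec:consistency} for the precise setting.

Their proof, the only one known to us, has two long parts. The first approximates the law of $\bX_0$ given its noisy version by a Gaussian, passing through a truncated Gaussian and an interpolating family of densities. It then expands the Gaussian covariance in a Neumann series indexed by walks in $G_0$. The second compares the true and learned reverse processes in total variation. Covariances are moments of unbounded functions, so this part needs a truncation level, tail bounds for both processes, and calculations with the Ornstein--Uhlenbeck bridge.

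We prove \eqref{eq:old} without these steps, using two observations. First, the noisy density is a rescaled Gaussian smoothing of $p_0$, so the usual bias calculation for a kernel controls its first two derivatives. This is all that is needed to separate edges from non-edges. Second, the estimator can be written in terms of the \emph{noise removed} between times $t$ and $\uT$. For the true process, this noise is exactly Gaussian, and its conditional covariance gives the desired Hessian by Tweedie's formula. For the learned process, it is a Gaussian plus a bounded term. Its fourth moments are thus immediate in both cases, and the Cauchy--Schwarz inequality converts the standard Girsanov bound into a bound on covariances.

Because the noise has size about $\sqrt t$, this argument also gains a factor of $t$. We obtain
\begin{equation}\label{eq:new}
\bbP\big(\widehat G_{t,\tau}\neq G_0\big)
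\le C_3\left[\frac{\uT}{t\,\eta_2}+\frac{\epsilon_n\log(1/\epsilon_n)}{t\,(\eta_1\wedge\eta_2)}\right],
\end{equation}
which implies \eqref{eq:old}. Beyond elementary facts, the proof uses only time reversal of the Ornstein--Uhlenbeck process and Girsanov's theorem.

Section~\ref{sec:prelim} records these tools, and Section~\ref{sec:method} defines the estimator. The results are stated in Section~\ref{sec:consistency}, followed by closing remarks in Section~\ref{sec:conclusion}. Appendix~\ref{app:related} discusses earlier work and the origin of each ingredient, and Appendix~\ref{app:proofs} contains the complete proofs.

\subsection*{Notations and definitions}

We write $[D]=\{1,\ldots,D\}$ and $a\wedge b=\min(a,b)$. The density of $\cN(\mathbf 0,\sigma^2\bI_D)$ is $\phi_\sigma$, convolution is denoted by $*$, and $\KL$ is the Kullback--Leibler divergence. For a multi-index $\balpha$ of order $|\balpha|$, the corresponding partial derivative is $\partial^{\balpha}$. Expectation and covariance given the data are $\bbE_n$ and $\Cov_n$. Constants hidden in $\lesssim$ and $O(\cdot)$ depend only on $D$ and on the parameters $\beta,K$ of Section~\ref{ssec:assumptions}.

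\section{Preliminaries}\label{sec:prelim}

\subsection{Undirected graphical models}

Write $G_0=([D],E_0)$. Thus, distinct $i$ and $j$ form a non-edge exactly when $X_{0,i}$ and $X_{0,j}$ are independent given the other coordinates. In that case $p_0$ is the product of a function free of $x_i$ and a function free of $x_j$. If $p_0$ is positive and twice continuously differentiable on the cube, it follows that
\begin{equation}\label{eq:nonedge}
\partial_i\partial_j\log p_0=0\ \text{ on }[-1,1]^D,\qquad (i,j)\notin E_0,\ i\neq j.
\end{equation}
Conversely, this derivative is not identically zero when $(i,j)\in E_0$ \citep[Lemma~2]{SBM}.

\subsection{Diffusion models}\label{ssec:diffusion}

Let $\bX_0$ have any compactly supported law, and let $\mathrm d\bX_t=-\bX_t\dd t+\sqrt2\dd\bB_t$, where $\bB$ is a standard Brownian motion. For $t>0$, denote the density of $\bX_t$ by $p_t$ and its score by $\bff_0(\cdot,t)=\nabla\log p_t$. Put $\mu_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$, and note that
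\begin{equation}\label{eq:sigma}
t\le\sigma_t^2\le2t,\qquad 0\le t\le1/2.
\end{equation}
We use three standard facts.

\paragraph{Tweedie's formula.} For $0\le s<t$, the noise
\begin{equation}\label{eq:noise}
\bV=\mu_{t-s}\bX_s-\bX_t\sim\cN(\mathbf 0,\sigma_{t-s}^2\bI_D)
\end{equation}
is independent of $\bX_s$. Differentiating $p_t(\bx)=\bbE[\phi_{\sigma_{t-s}}(\bx-\mu_{t-s}\bX_s)]$ under the expectation gives
\begin{equation}\label{eq:tweedie}
\bff_0(\bx,t)=\frac{\bbE[\bV\mid\bX_t=\bx]}{\sigma_{t-s}^2},\qquad
\nabla^2\log p_t(\bx)=\frac{\Cov[\bV\mid\bX_t=\bx]}{\sigma_{t-s}^4}-\frac{\bI_D}{\sigma_{t-s}^2};
\end{equation}
see, for example, \citet{Efron}. With $s=0$, the first identity shows that $\bff_0(\bx,t)$ grows at most linearly in $\bx$, uniformly for $t$ bounded away from zero.

\paragraph{Time reversal.} Let $0<s<t$. For almost every $\bx$, the law of $(\bX_{t-u})_{0\le u\le t-s}$ given $\bX_t=\bx$ is that of the solution to
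\begin{equation}\label{eq:reverse}
\mathrm d\bY_u=\big[\bY_u+2\bff_0(\bY_u,t-u)\big]\dd u+\sqrt2\dd\bB_u,\qquad\bY_0=\bx;
\end{equation}
see \citet{Anderson} and \citet{HP}.

\paragraph{Girsanov's theorem.} Let $\bb_1,\bb_2:\bbR^D\times[0,r]\to\bbR^D$ be Borel maps such that $\|\bb_k(\by,u)\|_2/(1+\|\by\|_2)$ is bounded. The equation $\mathrm d\bY_u=\bb_k(\bY_u,u)\dd u+\sqrt2\dd\bB_u$, $\bY_0=\bx$, has a weak solution that is unique in law and has bounded second moments. Its path law $\bbQ_k$ has density $\exp(\frac12\int_0^r\bb_k^\top\mathrm d\bY_u-\frac14\int_0^r\|\bb_k\|_2^2\dd u)$ with respect to the law of $\bx+\sqrt2\,\bB$ \citep[Sections~3.5 and~5.3]{KS}. Under $\bbQ_1$, the logarithm of $\mathrm d\bbQ_1/\mathrm d\bbQ_2$ is therefore a centered stochastic integral plus $\frac14\int_0^r\|\bb_1-\bb_2\|_2^2\dd u$. Hence
\begin{equation}\label{eq:girsanov}
\KL(\bbQ_1\,\|\,\bbQ_2)=\frac14\,\bbE_{\bbQ_1}\int_0^r\|\bb_1(\bY_u,u)-\bb_2(\bY_u,u)\|_2^2\dd u.
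\end{equation}

\section{The diffusion-based graph estimator}\label{sec:method}

We recall the construction of \citet{KKCW}. Let $0<\uT<\overline T$, and let $\widehat\bff$ be an estimator of $\bff_0$ taking values in a class $\cF$ of Borel maps $\bbR^D\times[\uT,\overline T]\to\bbR^D$. They obtain $\widehat\bff$ by score matching, but the training method plays no role below.

For $t\in[\uT,\overline T]$, let $\widehat\bY^{\bx}$ solve \eqref{eq:reverse} on $[0,t-\uT]$ with $\widehat\bff$ in place of $\bff_0$. Its endpoint is the output of the diffusion model conditioned to be at $\bx$ at time $t$. The Hessian entry $H_{ij}(\bx,t)=\partial_i\partial_j\log p_t(\bx)$ is estimated by
\[
\widehat H_{ij}(\bx,t)=\sigma_t^{-4}\mu_t^2\,\Cov_n\big[\widehat Y^{\bx}_{t-\uT,\,i},\ \widehat Y^{\bx}_{t-\uT,\,j}\big],\qquad i\neq j.
\]
Given $\gamma\in(0,1)$, let $\bU_t$ be uniform on $[-\mu_t\gamma,\mu_t\gamma]^D$ and independent of the data. For a threshold $\tau>0$, the graph $\widehat G_{t,\tau}$ on $[D]$ joins distinct $i$ and $j$ exactly when
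\[
\bbE_n\big[|\widehat H_{ij}(\bU_t,t)|\big]>\tau .
\]
As in the original theorem, the SDE and the expectations are evaluated exactly.

\section{Selection consistency}\label{sec:consistency}

\subsection{Assumptions}\label{ssec:assumptions}

Let $m$ be the integer with $m<\beta\le m+1$. The H\"older ball $\cH^{\beta,K}$ consists of the functions $g$ on $[-1,1]^D$ with
\[
\sum_{|\balpha|\le m}\sup_{\bx}|\partial^{\balpha}g(\bx)|
+\sum_{|\balpha|=m}\sup_{\bx\neq\by}\frac{|\partial^{\balpha}g(\bx)-\partial^{\balpha}g(\by)|}{\|\bx-\by\|_\infty^{\beta-m}}\le K.
\]
Our assumption on the density is that of \citet{KKCW}.
\begin{itemize}
\item[(\textbf S)] The density $p_0$ vanishes outside $[-1,1]^D$, and $\log p_0\in\cH^{\beta,K}$ for some $\beta>2$ and $K>0$.
\end{itemize}
Put $\tb=(\beta-2)\wedge1$. On the cube, (\textbf S) gives $p_0\ge e^{-K}$. By the chain rule, the derivatives of $p_0$ of order at most two are $O(1)$ there, and those of order two are $\tb$-H\"older with constant $O(1)$.

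\subsection{Edge identification via Gaussian smoothing}\label{ssec:edges}

Away from the boundary, a small amount of noise changes the Hessian only slightly.

\begin{proposition}\label{prop:bias}
Assume {\rm(\textbf S)}, let $\gamma\in[0,1)$, and put $C_1=\frac12\log\{1+(1-\gamma)^8\}$. There is a constant $C_2=C_2(\beta,K,D)$ such that
\[
|H_{ij}(\bx,t)-H_{ij}(\bx/\mu_t,0)|\le C_2\sigma_t^{\tb}
\]
for all $0<t\le C_1$, $\|\bx\|_\infty\le\mu_t\gamma$ and $i,j\in[D]$.
\end{proposition}

This estimate also yields the covariance bounds in terms of graph distance in Theorem~4.1 of \citet{KKCW}. We do not need those bounds, but derive them in Section~\ref{app:distance} for completeness.

Define the signal strength by $C_\gamma=\min_{(i,j)\in E_0}\bbE[|H_{ij}(\bU_0,0)|]$, with $C_\gamma=1$ if there are no edges.\footnote{Here $\bU_0$ is uniform on $[-\gamma,\gamma]^D$, as in the statement and proof of the original theorem. One sentence in Section~4.2 of \citet{KKCW} describes it as uniform on $[-1,1]^D$, which we read as a misprint.} Fix $\gamma\in(0,1)$ with $C_\gamma>0$; any $\gamma$ close enough to one will do. Since $\bU_t/\mu_t$ has the law of $\bU_0$, Proposition~\ref{prop:bias} and \eqref{eq:nonedge} give, for $0<t\le C_1$ and $i\neq j$,
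\begin{equation}\label{eq:gap}
\bbE\big[|H_{ij}(\bU_t,t)|\big]\
\begin{cases}
\ \le C_2\sigma_t^{\tb},&(i,j)\notin E_0,\\[2pt]
\ \ge C_\gamma-C_2\sigma_t^{\tb},&(i,j)\in E_0.
\end{cases}
\end{equation}

\subsection{Estimator consistency}

The next result bounds the error of $\widehat H_{ij}$ by the score error
\[
\Delta_t=\left(\int_{\uT}^t\int_{\bbR^D}\|\widehat\bff(\bx,u)-\bff_0(\bx,u)\|_2^2\,p_u(\bx)\dd\bx\dd u\right)^{1/2}.
\]
It holds for each realization of the data and requires no smoothness of $p_0$ or $\widehat\bff$.

\begin{proposition}\label{prop:error}
Let $\bX_0$ have a compactly supported law, and let $\uT\le t\le\overline T\wedge\frac12$ and $L\ge1$. Suppose that $\|\widehat\bff(\bx,u)\|_\infty\le\sqrt L/\sigma_u$ for all $\bx\in\bbR^D$ and $u\in[\uT,t]$. Then $\rho_t=\mu_{\uT}^2\,\sigma_{t-\uT}^4/\sigma_t^4$ satisfies $0\le1-\rho_t\le3\uT/t$, and
\[
\int_{\bbR^D}\big|\widehat H_{ij}(\bx,t)-\rho_tH_{ij}(\bx,t)\big|\,p_t(\bx)\dd\bx\le\frac{145\,L\,\Delta_t}{t},\qquad i\neq j.
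\]
\end{proposition}

Stopping at $\uT$ thus shrinks every off-diagonal entry by the same factor $\rho_t$. This can hide an edge but cannot create one. Combining the two propositions gives the main theorem.

\begin{theorem}\label{thm:main}
Assume {\rm(\textbf S)}, and let $\uT\le\widetilde T\le C_1\wedge\overline T$ and $0<\epsilon_n<1/e$. Suppose that
\begin{equation}\label{eq:assume}
\bbE[\Delta_{\widetilde T}]\le\epsilon_n
\quad\text{and}\quad
\sup_{\bff\in\cF}\sup_{\bx\in\bbR^D}\|\bff(\bx,u)\|_\infty\le\frac{\sqrt{\log(1/\epsilon_n)}}{\sigma_u}
\quad\text{for all }u\in[\uT,\widetilde T].
\end{equation}
Let $t\in[\uT,\widetilde T]$, and let $\tau$ be such that
\[
\eta_1=\tau-C_2\sigma_t^{\tb}>0\qquad\text{and}\qquad\eta_2=C_\gamma-C_2\sigma_t^{\tb}-\tau>0.
\]
Then, with $A=e^K\{3/(2\gamma)\}^D$,
\begin{equation}\label{eq:main}
\bbP\big(\widehat G_{t,\tau}\neq G_0\big)
\le\binom D2\left[\frac{3K\,\uT}{t\,\eta_2}+\frac{145A\,\epsilon_n\log(1/\epsilon_n)}{t\,(\eta_1\wedge\eta_2)}\right].
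\end{equation}
In particular, \eqref{eq:new} and \eqref{eq:old} hold with a constant $C_3=C_3(K,D,\gamma)$.
\end{theorem}

The conditions \eqref{eq:assume} are conditions (4.2) and (4.3) of \citet{KKCW}. Our proof uses the constants $C_1,C_2$ only through \eqref{eq:gap} and the inequality $\sigma_t/\mu_t\le1$ for $t\le C_1$. The constants in their theorem are chosen to have both properties, so the same proof covers every pair $(t,\tau)$ that they allow.

The improvement in $t$ matters when the signal is weak. Let $C_\gamma\to0$ with $\beta,K,D,\gamma$ fixed, and suppose that $\uT\le\epsilon_n$. Take $\tau=C_\gamma/2$ and $t=\widetilde T=c\,C_\gamma^{2/\tb}$, with $c$ small enough that $\eta_1,\eta_2\ge C_\gamma/4$. The right side of \eqref{eq:main} then tends to zero if $\epsilon_n\log(1/\epsilon_n)=o(C_\gamma^{1+2/\tb})$. For $\beta\ge3$, this allows signals down to order $\epsilon_n^{1/3}$, compared with $\epsilon_n^{1/5}$ under \eqref{eq:old}, up to logarithmic factors.

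\section{Conclusion}\label{sec:conclusion}

Consistency of the diffusion-based graph estimator follows from a smoothing bound for the true Hessian and a stability bound for the learned covariance. Two questions remain. First, the constant in Proposition~\ref{prop:error} is free of $D$, but our constants $C_2$ and $A$ are exponential in $D$. A useful theory for growing dimension would have to improve the latter two. Second, we have not treated the discretization and Monte Carlo errors that arise when the estimator is computed.

\appendix

\section{Related work}\label{app:related}

The estimator, the assumptions and the consistency theorem are due to \citet{KKCW}. We keep their overall plan of establishing the gap \eqref{eq:gap}, bounding the mean estimation error, and applying Markov's inequality. We also borrow two steps from their proof: the density of $\bU_t$ is dominated by a multiple of $p_t$, and the learned SDE is integrated with the factor $e^{-u}$. We do not use their lemmas, the Fokker--Planck estimate of \citet{BRS}, or the density and score bounds that they take from \citet{KKOC}.

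The individual tools in our proof are classical. Proposition~\ref{prop:bias} follows the Taylor argument for the bias of a kernel estimator \citep[Chapter~1]{Tsybakov}. Bounding a path divergence by the score error is standard for diffusion models \citep{Song,Chen}. Lemma~\ref{lem:cov} is a version of the fact, familiar in Bayesian inverse problems, that the Hellinger distance controls covariances under fourth moment bounds \citep[Lemmas~7.14 and~7.18]{DS}. Our contribution is to notice that the kernel argument suffices for edge identification, and to apply the other two tools to the noise \eqref{eq:noise}.

Other work studies $\nabla^2\log p_t$ under different hypotheses. \citet{Gottwald} prove exponential decay of its entries in graph distance for smooth, strongly log-concave densities. \citet{BD} give small-noise expansions near boundaries and singular supports. \citet{YMP} estimate it by differentiating a learned score whose higher derivatives are controlled, whereas Proposition~\ref{prop:error} allows a score estimate that is only bounded and measurable.

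\section{Proofs}\label{app:proofs}

\subsection{Proof outlines}

For Proposition~\ref{prop:bias}, we split $p_0$ into its quadratic Taylor polynomial and a remainder. Smoothing changes the polynomial by a constant, and for the remainder we put the derivatives on the kernel. For Proposition~\ref{prop:error}, we write $\widehat H_{ij}-\rho_tH_{ij}$ as a multiple of the difference of two noise covariances, which we bound by a divergence and fourth moments. We average over $p_t$ throughout, because the true noise is then Gaussian and the divergence is at most $\Delta_t^2$. The uniform law of $\bU_t$ enters only in the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Proposition~\ref{prop:bias}}\label{app:bias}

Put $h=\sigma_t/\mu_t$ and $q=p_0*\phi_h$, so that $p_t(\bx)=\mu_t^{-D}q(\bx/\mu_t)$ and $\mu_t^{-2}=1+h^2$. Each $y\in[-1,1]$ is an endpoint of an interval of length one inside $[-1,1]$, and a standard normal variable lies in $[0,1]$ with probability greater than $1/3$. Therefore,
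\begin{equation}\label{eq:lower}
q\ge3^{-D}e^{-K}\ \text{ on }[-1,1]^D\qquad\text{whenever }h\le1.
\end{equation}

The condition $t\le C_1$ says that $h\le(1-\gamma)^4$. Fix $\by=\bx/\mu_t\in[-\gamma,\gamma]^D$. Let $\Pi$ be the quadratic Taylor polynomial of $p_0$ at $\by$, and put $R=p_0-\Pi$ on all of $\bbR^D$. If $\|\bv\|_2\le1-\gamma$, Taylor's theorem gives $|R(\by+\bv)|\lesssim\|\bv\|_2^{2+\tb}$. Otherwise, $|R(\by+\bv)|\lesssim1+\|\bv\|_2^2\le2\|\bv\|_2^4/(1-\gamma)^4$. Since $h^4/(1-\gamma)^4\le h^3\le h^{2+\tb}$, the two cases give
\[
|R(\by-h\bz)|\lesssim h^{2+\tb}\,(1+\|\bz\|_2^4),\qquad\bz\in\bbR^D.
\]
Consequently, for $|\balpha|\le2$,
\[
\big|\partial^{\balpha}(R*\phi_h)(\by)\big|
=h^{-|\balpha|}\left|\int R(\by-h\bz)\,\partial^{\balpha}\phi_1(\bz)\dd\bz\right|\lesssim h^{\tb}.
\]
Moreover, $\Pi*\phi_h-\Pi$ is the constant $\frac12h^2\tr\nabla^2p_0(\by)=O(h^2)$. Adding the two parts, we get
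\[
|\partial^{\balpha}q(\by)-\partial^{\balpha}p_0(\by)|\lesssim h^{\tb},\qquad|\balpha|\le2.
\]

The Hessian of $\log g$ is obtained from $(g,\nabla g,\nabla^2g)$ by the map $(a,\bb,\bM)\mapsto\bM/a-\bb\bb^\top/a^2$, which is Lipschitz on bounded subsets of $\{a\ge3^{-D}e^{-K}\}$. By \eqref{eq:lower}, it follows that
\begin{equation}\label{eq:logq}
\nabla^2\log q(\by)=\nabla^2\log p_0(\by)+O(h^{\tb}).
\end{equation}
This proves the claim, because $\nabla^2\log p_t(\bx)=(1+h^2)\nabla^2\log q(\by)$ and $h\le\sqrt2\,\sigma_t$. \qed

\subsection{Proof of Proposition~\ref{prop:error}}

For a law $Q$ on $\bbR^D$, write $c_{ij}(Q)$ for the covariance of its $i$th and $j$th coordinates.

\begin{lemma}\label{lem:cov}
If $Q$ and $\widehat Q$ have finite fourth moments and $\KL(Q\,\|\,\widehat Q)<\infty$, then
\[
\big|c_{ij}(Q)-c_{ij}(\widehat Q)\big|^2\le8\KL(Q\,\|\,\widehat Q)\int(v_i^4+v_j^4)\dd(Q+\widehat Q)(\bv).
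\]
\end{lemma}

\begin{proof}
Let $a$ and $b$ be densities of $Q\otimes Q$ and $\widehat Q\otimes\widehat Q$ with respect to a common measure, and put $g(\bv,\bw)=\frac12(v_i-w_i)(v_j-w_j)$. Then $\int ga=c_{ij}(Q)$. The Cauchy--Schwarz and Minkowski inequalities give
\[
\int g^2a\le4\|v_i\|_{L^4(Q)}^2\|v_j\|_{L^4(Q)}^2\le2\int(v_i^4+v_j^4)\dd Q,
\]
and the same statements hold for $b$ and $\widehat Q$. Applying $\log z\le z-1$ to $z=\sqrt{b/a}$ gives $\int(\sqrt a-\sqrt b)^2\le\int a\log(a/b)=2\KL(Q\,\|\,\widehat Q)$. Hence
\[
\left|\int g\,(a-b)\right|^2\le\int(\sqrt a-\sqrt b)^2\int g^2(\sqrt a+\sqrt b)^2\le4\KL(Q\,\|\,\widehat Q)\int g^2(a+b),
\]
and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:error}]
Fix the data and write $s=\uT$. Clearly $\rho_t\le1$. Concavity of $u\mapsto\sigma_u^2$ gives $\sigma_{t-s}^2\ge(1-s/t)\sigma_t^2$, and $\mu_s^2\ge1-2s\ge1-s/t$. Thus $\rho_t\ge(1-s/t)^3\ge1-3s/t$. If $t=s$, then $\widehat H_{ij}$ and $\rho_t$ both vanish, so assume $t>s$.

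Let $Q_{\bx}$ be the law of the noise $\bV$ in \eqref{eq:noise} given $\bX_t=\bx$, and let $\widehat Q_{\bx}$ be the law of $\widehat\bV=\mu_{t-s}\widehat\bY^{\bx}_{t-s}-\bx$. The definition of $\widehat H_{ij}$ gives $\widehat H_{ij}(\bx,t)=\mu_s^2\sigma_t^{-4}c_{ij}(\widehat Q_{\bx})$, while \eqref{eq:tweedie} gives $H_{ij}(\bx,t)=\sigma_{t-s}^{-4}c_{ij}(Q_{\bx})$ for $i\neq j$. Therefore,
\begin{equation}\label{eq:identity}
\widehat H_{ij}(\bx,t)-\rho_tH_{ij}(\bx,t)=\mu_s^2\sigma_t^{-4}\big\{c_{ij}(\widehat Q_{\bx})-c_{ij}(Q_{\bx})\big\}.
\end{equation}
We bound the $p_t$-averages of the two factors in Lemma~\ref{lem:cov}.

By time reversal, $Q_{\bx}$ and $\widehat Q_{\bx}$ are the images of the path laws of $\bY$ and $\widehat\bY^{\bx}$ under the same map $\omega\mapsto\mu_{t-s}\omega_{t-s}-\bx$. Applying a map cannot increase the divergence. The two drifts have linear growth and differ by $2(\widehat\bff-\bff_0)$, so \eqref{eq:girsanov} yields
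\begin{equation}\label{eq:kl}
\int\KL(Q_{\bx}\,\|\,\widehat Q_{\bx})\,p_t(\bx)\dd\bx
\le\int_s^t\bbE_n\big[\|\widehat\bff(\bX_u,u)-\bff_0(\bX_u,u)\|_2^2\big]\dd u=\Delta_t^2 .
\end{equation}

Next consider the fourth moments. The $p_t$-average of $Q_{\bx}$ is the Gaussian law of $\bV$, and $\bbE[V_k^4]=3\sigma_{t-s}^4\le12t^2$ for each $k\in[D]$. For the learned noise, integrating $\mathrm d(e^{-u}\widehat\bY^{\bx}_u)$ gives
\[
\widehat\bV=2\int_0^{t-s}e^{-u}\,\widehat\bff(\widehat\bY^{\bx}_u,t-u)\dd u+\sqrt2\int_0^{t-s}e^{-u}\dd\bB_u .
\]
By \eqref{eq:sigma}, each coordinate of the first term is at most $2\sqrt L\int_0^tu^{-1/2}\dd u=4\sqrt{Lt}$ in absolute value. The second term has the law of $\bV$, so each of its coordinates has $L^4$ norm at most $2\sqrt t$. Thus $\bbE_n[\widehat V_k^4]\le6^4L^2t^2$ for every $\bx$ and $k$, and
\begin{equation}\label{eq:fourth}
\int\left\{\int(v_i^4+v_j^4)\dd(Q_{\bx}+\widehat Q_{\bx})(\bv)\right\}p_t(\bx)\dd\bx\le2(12+6^4)L^2t^2=2616\,L^2t^2 .
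\end{equation}

Take square roots in Lemma~\ref{lem:cov} and integrate against $p_t$. By the Cauchy--Schwarz inequality, \eqref{eq:kl} and \eqref{eq:fourth},
\[
\int\big|c_{ij}(\widehat Q_{\bx})-c_{ij}(Q_{\bx})\big|\,p_t(\bx)\dd\bx\le\sqrt{8\cdot2616}\;Lt\,\Delta_t\le145\,Lt\,\Delta_t .
\]
The claim now follows from \eqref{eq:identity} and $\mu_s^2\sigma_t^{-4}\le t^{-2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Since $\sigma_t/\mu_t\le1$, we have $t<1/2$, and \eqref{eq:lower} gives $p_t\ge(3\mu_t)^{-D}e^{-K}$ on $[-\mu_t,\mu_t]^D$. The density of $\bU_t$ equals $(2\mu_t\gamma)^{-D}$ on its support, so it is at most $Ap_t$. For $i\neq j$, put
\[
\xi_{ij}=\bbE_n\big[|\widehat H_{ij}(\bU_t,t)-\rho_tH_{ij}(\bU_t,t)|\big].
\]
Proposition~\ref{prop:error} with $L=\log(1/\epsilon_n)$, together with $\Delta_t\le\Delta_{\widetilde T}$, yields
\[
\bbE[\xi_{ij}]\le145A\,\epsilon_n\log(1/\epsilon_n)/t .
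\]
The statistic $\bbE_n[|\widehat H_{ij}(\bU_t,t)|]$ lies within $\xi_{ij}$ of $\rho_t\,\bbE[|H_{ij}(\bU_t,t)|]$. We now apply \eqref{eq:gap}.

If a non-edge $(i,j)$ is selected, then $\tau<(\tau-\eta_1)+\xi_{ij}$, because $\rho_t\le1$. By Markov's inequality, this has probability at most $\bbE[\xi_{ij}]/\eta_1$.

If an edge $(i,j)$ is missed, then $\tau\ge\rho_t(\tau+\eta_2)-\xi_{ij}$. When $E_0$ is nonempty, (\textbf S) gives $\tau+\eta_2\le C_\gamma\le K$, so
\[
\eta_2\le\xi_{ij}+(1-\rho_t)(\tau+\eta_2)\le\xi_{ij}+3K\uT/t .
\]
This has probability at most $(\bbE[\xi_{ij}]+3K\uT/t)/\eta_2$.

Summing over the $\binom D2$ pairs proves \eqref{eq:main}, and hence \eqref{eq:new}. Since $t\le1$ and $\log(1/\epsilon_n)\ge1$, each term of \eqref{eq:new} is at most the corresponding term of \eqref{eq:old}. \qed

\subsection{Covariance bounds in terms of graph distance}\label{app:distance}

This subsection is not used above. In the setting of Proposition~\ref{prop:bias}, put $h=\sigma_t/\mu_t$ and $\bH=\nabla^2\log p_0(\bx/\mu_t)$, and let $d$ be the distance between $i$ and $j$ in $G_0$. Theorem~4.1 of \citet{KKCW} asserts that, for some $C=C(\beta,K,D)$,
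\[
|(\bH^d)_{ij}|\,h^{2d+2}-C\sigma_t^{(2d+4)\wedge(4+\tb)}
\le\big|\Cov[X_{0,i},X_{0,j}\mid\bX_t=\bx]\big|
\le C\sigma_t^{(2d+2)\wedge(4+\tb)},
\]
where the lower bound is claimed for $d<\infty$. To prove this, combine \eqref{eq:tweedie} at $s=0$ with \eqref{eq:logq} to get
\[
\Cov[\bX_0\mid\bX_t=\bx]=h^2\bI_D+h^4\bH+O(h^{4+\tb}).
\]
As $h\le\sqrt2\,\sigma_t$ and $\bH=O(1)$, both bounds follow for $d=0$ and $d=1$. For $d\ge2$, the $(i,j)$ entry of $\bH$ vanishes by \eqref{eq:nonedge}, which gives the upper bound. Finally, if $2\le d<\infty$, then $d<D$ and $|(\bH^d)_{ij}|\,h^{2d+2}\lesssim h^6\lesssim\sigma_t^{4+\tb}$. The left side is then nonpositive for large enough $C$. \qed

\end{document}
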